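# NEGATIVE CURVATURE CAN SLOW DOWN THE NONMONOTONE SECOND-ORDER STEPLENGTH METHOD IN STEEP VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone second-order steplength method of Zhou and Sun is studied as the steepness $c$ of a valley tends to infinity. Near a generic saddle-shaped point of a quadric valley floor, and from starting points off the floor, the method takes $\Theta(c^{1/3})$ iterations to leave a small ball, for every fixed memory. On an explicit quartic in four variables it needs $\Omega(c\log c)$ iterations from an open set of starting points. From the same points, with positive memory, three iterations give an objective error $O(c^{-2})$ if the direction of negative curvature is dropped. The lower bounds assume exact arithmetic and a small eigenvalue safeguard, and exclude certain intervals of $c$ determined by the halving of the step. One extra trial point per iteration removes the slowdown on the explicit examples and preserves second-order convergence.

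*Mathematics subject classification:* 65K05, 90C30, 90C60.

*Key words:* Nonmonotone method, Curvilinear search, Direction of negative curvature, Ill-conditioning, Lower bound.

## 1. Introduction

Consider the minimization of a function with a steep valley, such as

$$f(x)=\varphi(x)+\frac c2\,h(x)^2,\qquad x\in R^n,\tag{1.1}$$

where $c$ is large. We call $\{h=0\}$ the floor of the valley.

McCormick [10] searches along the curve $x+\alpha s+\sqrt\alpha\,d$, where $s$ is a descent direction and $d$ a direction of negative curvature. Moré and Sorensen [11] compute such a pair from the Bunch–Parlett factorization [2]. Ferris, Lucidi and Roma [6], and Zhou and Sun [14], combined curvilinear searches with the nonmonotone rule of Grippo, Lampariello and Lucidi [8], which compares a trial value with the largest of the last $M+1$ values.

The experiments in [14] suggest that this combination is insensitive to steepness. On Rosenbrock's function with $c=10^2,10^4,10^6$, it uses $22,81,349$ gradients when $M=0$, and $12,12,10$ when $M=10$. However, no indefinite Hessian occurs in these runs, so $d$ is never used. We ask whether the insensitivity survives when both ingredients are at work.

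It does not. Near a generic saddle-shaped point of a quadric floor, the method takes $\Theta(c^{1/3})$ iterations to leave a small ball, for every fixed $M$ (Theorem 3.3). The behaviour is worse for

$$f(w,y)=\frac c2\Big(w_1+\frac{y_1^2-y_2^2}2\Big)^2+\frac12\Big(\sqrt c\,w_2-\frac{y_1^2+y_2^2}2\Big)^2+\frac{y_1^2+y_2^2}2.\tag{1.2}$$

The only stationary point of (1.2) is the origin, where the Hessian is $\mathrm{diag}(c,c,1,1)$. From an open set of starting points the method decreases $f$ at the rate $1-\Theta(1/c)$, typical of steepest descent, for $\Omega(c\log c)$ iterations (Theorem 3.4). Both theorems hold in exact arithmetic, under condition (2.2) on the parameters, for large $c$ outside explicit intervals. If $M\ge1$ and $d$ is dropped, the number of iterations on our explicit examples is bounded independently of $c$ (Corollary 4.4).

The closest earlier work is that of Gould, Lucidi, Roma and Toint [7]. They point out that a curvilinear search ignores the relative scaling of $s$ and $d$, and they propose choosing between the two directions; see also [5]. Upper complexity bounds for second-order line searches are given in [13]. The lower bounds in [3, 4] concern the dependence on the accuracy and use functions interpolated along one trajectory, and [9] bounds the number of segments of a descent path in a curved valley. We know of no earlier proof that the term $\sqrt\alpha\,d$ can multiply the iteration count by a power of the condition number.

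We use the following notation.

1. $\|\cdot\|$ is the Euclidean norm, $g$ and $H$ are the gradient and Hessian of $f$, and $f_k,g_k,H_k$ are values at $x_k$.
2. $C$ and $\kappa$ are positive constants, independent of $c$ and $k$, which may change from line to line. They may depend on $M$.
3. $a\asymp b$ means $\kappa b\le a\le Cb$.

Section 2 states the method and computes it on a family of test functions. Section 3 proves the lower bounds. Section 4 treats the method without $d$ and a modified method, and Section 5 concludes.

## 2. The Method and a Family of Test Functions

Let $PH_kP^T=LDL^T$ be the Bunch–Parlett factorization. Its pivoting rule has the following property: if an entry of largest modulus of the current Schur complement is diagonal, then such an entry is taken as a $1\times1$ pivot. The norms of $L$ and $L^{-1}$ are bounded in terms of $n$ alone [2, 14].

Let $\bar D$ be obtained from $D$ by replacing each eigenvalue $\lambda$ by $\max\{|\lambda|,\varepsilon n\|D\|,\varepsilon\}$. Put $A_k=\max\{0,-\lambda_{\min}(D)\}$, and let $z$ be a unit eigenvector for $\lambda_{\min}(D)$. The descent pair is

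$$s_k=-(P^TL\bar DL^TP)^{-1}g_k,\qquad d_k=\pm\sqrt{A_k}\,P^TL^{-T}z,$$

with the sign chosen so that $g_k^Td_k\le0$. Thus $d_k^TH_kd_k=-A_k^2$.

**Algorithm 2.1** (NSOSM [14]).

*Step 0.* Choose $x_0$, an integer $M\ge0$, $\rho$ and $\varepsilon$. Set $k=0$.

*Step 1.* Compute $s_k$, $d_k$ and $R_k=\max\{f_j:\max(0,k-M)\le j\le k\}$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$f(x_k+\alpha s_k+\sqrt\alpha\,d_k)\le R_k+\rho\alpha\big(g_k^Ts_k-\tfrac12A_k^2\big).\tag{2.1}$$

*Step 3.* Set $x_{k+1}=x_k+\alpha_ks_k+\sqrt{\alpha_k}\,d_k$, increase $k$ by one and go to Step 1.

The *Newton variant* is the same algorithm with $d_k$ and $A_k$ replaced by zero. In both algorithms $R_k$ is nonincreasing, so $f_k\le f_0$. We work in exact arithmetic, without a stopping test, and assume

$$0<\rho<\tfrac12,\qquad 0<\varepsilon\le\frac1{4nc}.\tag{2.2}$$

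In [14], $\rho=0.001$ and $\varepsilon$ is the machine precision.

Our test functions generalize Rosenbrock's. For $x=(w,y)\in R^m\times R^{n-m}$ and vectors $b_j\in R^m$ with $\|b_j\|\le2$, let

$$f=\frac12\|y\|^2+\frac c2\|r\|^2,\qquad r=w+Q(y),\qquad Q(y)=\frac12\sum_jy_j^2\,b_j.\tag{2.3}$$

Put $\pi_j=1+c\,b_j^Tr$ and $\mathcal B=\{x:\|r\|\le\frac14,\ \max_j|y_j|\le\frac14\}$.

**Lemma 2.2.** *Let $c>4$, $x\in\mathcal B$ and $|\pi_j|\ge\frac12$ for all $j$. Then $D$ is diagonal, with entries $c$ ($m$ times) and $\pi_j$. The trial point with parameter $\alpha$ satisfies*

$$y^+=y+p,\qquad r^+=(1-\alpha)r+Q(p),\qquad p=\alpha\sigma+\sqrt\alpha\,v,\tag{2.4}$$

*where $\sigma_j=-y_j/|\pi_j|$ and $v$ is the $y$-part of $d$. If $\min_j\pi_j=-A<0$ is attained at a single index $i$, then $v=\pm\sqrt A\,e_i$ and $y^Tv\le0$. Moreover,*

$$f^+-f\le\frac\alpha2g^Ts+\frac12\|p\|^2+\frac{1-\alpha}2\sum_j(\pi_j-1)p_j^2+\frac c2\|Q(p)\|^2.\tag{2.5}$$

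*Proof.* Let $J$ be the matrix with columns $y_jb_j$. Then

$$g=T^T\begin{pmatrix}cr\\y\end{pmatrix},\qquad H=T^T\begin{pmatrix}cI&0\\0&\mathrm{diag}(\pi_j)\end{pmatrix}T,\qquad T=\begin{pmatrix}I&J\\0&I\end{pmatrix}.$$

The diagonal entries of $H$ belonging to $w$ equal $c$. All other entries have modulus at most $1+3c/4<c$, and this remains true after some components of $w$ have been eliminated. Hence $w$ is eliminated first, leaving the Schur complement $\mathrm{diag}(\pi_j)$. By (2.2), $\bar D=|D|$.

It follows that $Ts=(-r,\sigma)$, $Td=(0,v)$ and $g^Td=y^Tv$. This gives (2.4) and the form of $v$. Finally, expand $f^+$ and use

$$-g^Ts=c\|r\|^2-y^T\sigma,\qquad y^Tp\le\alpha y^T\sigma\le0,\qquad cr^TQ(p)=\tfrac12\sum_j(\pi_j-1)p_j^2$$

to obtain (2.5). ∎

For the family (2.3) we shall take $\|x_0\|<0.01$. For large $c$, the inequality $f_k\le f_0$ then gives

$$\|r(x_k)\|\le0.011\quad\text{for all }k.\tag{2.6}$$

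## 3. Complexity Analysis

A nonmonotone rule permits long steps while its memory holds a point high on the wall of the valley. The next lemma shows that such points are soon lost if the height cannot fall abruptly.

**Lemma 3.1.** *Suppose that along a run of Algorithm 2.1 we can write $f_k=\varphi_k+\frac12U_k^2+\frac1{2c}\mu_k^2$ for $0\le k\le K$. Suppose that, for some $C_0\ge1$ and all $k<K$, we have $U_k\ge\max\{0,U_{k+1}\}$ and*

$$\mu_k^2\le C_0\,c\,\alpha_kA_k^2,\qquad |\mu_k|+c(\varphi_{k+1}-\varphi_k)^2+c(U_k-U_{k+1})\le C_0|\mu_{k+1}|.\tag{3.1}$$

*Then there are $\theta\in(0,1)$ and $C_1$, depending only on $C_0,M,\rho$, such that*

$$|\mu_{k+1}|\le\max\big\{\theta^{M+1}W_k,\ C_1(U_{k-M}+c^{1/3})\big\},\qquad k<K.\tag{3.2}$$

*Here $W_k=\max_{k-M\le j\le k}|\mu_j|$, and negative indices are read as $0$.*

*Proof.* Let $R_k=f_l$ with $k-M\le l\le k$, and put $X=\max\{W_k,|\mu_{k+1}|\}$. The second inequality in (3.1) gives

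$$\varphi_l-\varphi_{k+1}\le C(X/c)^{1/2},\qquad U_l^2-U_{k+1}^2\le2U_l(U_l-U_{k+1})\le CU_lX/c.$$

It also gives $|\mu_k|\ge C_0^{-M}W_k$. Hence $\rho c\alpha_kA_k^2\ge2\vartheta W_k^2$, where $2\vartheta=\rho C_0^{-2M-1}$. Multiplying (2.1) by $2c$, we obtain

$$\mu_{k+1}^2\le(1-2\vartheta)W_k^2+C\big((cX)^{1/2}+U_{k-M}X\big).$$

Take $C_1$ so large that the last term is at most $\vartheta X^2$ whenever $X\ge C_1(U_{k-M}+c^{1/3})$. In that case $|\mu_{k+1}|\le\sqrt{1-\vartheta}\,X$, which forces $X=W_k$. Otherwise $|\mu_{k+1}|\le X<C_1(U_{k-M}+c^{1/3})$. Thus (3.2) holds with $\theta^{M+1}=\sqrt{1-\vartheta}$. ∎

We first apply the lemma to (1.1).

**Assumption 3.2.** *The function $\varphi$ is twice continuously differentiable and bounded below, $h$ is a quadratic polynomial with Hessian $G$, and $h(\bar x)=0$. Furthermore:*

*(a) The vector $\bar a=\nabla h(\bar x)$ has a single component of largest modulus, say $\bar a_1$. Let $Z$ be the matrix with columns $e_j-(\bar a_j/\bar a_1)e_1$, $j=2,\dots,n$.*

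*(b) The matrix $S=Z^TGZ$ is nonsingular and has eigenvalues of both signs.*

*(c) The factorization $P_SSP_S^T=L_SD_SL_S^T$ meets no tie in the pivoting rule, and the extreme eigenvalues $\beta_+>0>\beta_-$ of $D_S$ are simple. With their unit eigenvectors $z_\pm$, the vectors $\xi_\pm=ZP_S^TL_S^{-T}z_\pm$ satisfy $\nabla\varphi(\bar x)^T\xi_\pm\ne0$.*

The columns of $Z$ span the tangent space of the floor, so (b) says that the floor is saddle-shaped at $\bar x$. Conditions (a) and (c) hold generically. Note that $\xi_\pm^TG\xi_\pm=\beta_\pm$.

**Theorem 3.3.** *Let Assumption 3.2 and (2.2) hold, and fix $M\ge0$ and $\delta>0$. For every sufficiently small $\tau>0$ there is a neighbourhood $V$ of $\bar x$ with the following property. Let $x_0\in V$ with $h(x_0)\ne0$, and let $c$ be sufficiently large and satisfy*

$$\mathrm{dist}\big(\log_2(c\beta_\pm^2),\mathbb Z\big)\ge\delta\quad\text{for both signs}.\tag{3.3}$$

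*Then, for Algorithm 2.1 applied to (1.1), the first index $N$ with $\|x_N-\bar x\|>\tau$ satisfies $N\asymp c^{1/3}$.*

*Proof.* Let $\|x-\bar x\|\le\tau$, and write $r=h(x)$, $\mu=cr$ and $a=\nabla h(x)$. Suppose that $|\mu|\ge c^{1/4}$. In this proof $o(1)$ tends to zero as $\tau\to0$ and $c\to\infty$, uniformly in such $x$ and in $\alpha\in(0,1]$.

*The descent pair.* We have $H=caa^T+\mu G+\nabla^2\varphi$, so the first pivot is $H_{11}\asymp c$. Let $\tilde Z$ have columns $e_j-(H_{j1}/H_{11})e_1$. Since $H_{j1}/H_{11}=a_j/a_1+O(|r|)$, we have $a^T\tilde Z=O(|r|)$ and $\tilde Z=Z+o(1)$. The Schur complement is therefore

$$\tilde Z^TH\tilde Z=O(cr^2)+\mu\tilde Z^TG\tilde Z+O(1)=\mu\,(S+o(1)).$$

By (c), it is factorized with the same pivot choices as $S$, and its factors are $L_S+o(1)$ and $\mu(D_S+o(1))$. The safeguard involving $\varepsilon$ is inactive by (2.2).

Let $(\beta,\xi)$ be $(\beta_-,\xi_-)$ if $\mu>0$, and $(\beta_+,\xi_+)$ if $\mu<0$. Then

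$$A=|\mu\beta|(1+o(1)),\qquad d=\pm\sqrt A\,(\xi+o(1)),\qquad a^Td=O(|r|\sqrt A).$$

Also $s=-e_1(e_1^Tg)/H_{11}-\tilde ZB\tilde Z^Tg$, where $\|B\|=O(1/|\mu|)$ and $g=\nabla\varphi+\mu a$. Since $\tilde Z^Tg=O(1+|\mu r|)$, we get $s=O(|r|+1/|\mu|)$ and $a^Ts=O(|r|)$.

*The trial points.* Put $p=\alpha s+\sqrt\alpha\,d$ and $\chi=\alpha c\beta^2/2$. Then $p=\pm\sqrt{\alpha A}\,(\xi+o(1))$, and

$$\|p\|^2\asymp\chi|r|,\qquad \tfrac12p^TGp=-r\chi(1+o(1)),\qquad a^Tp=O\big(|r|(\alpha+\sqrt{\chi|r|})\big).$$

As $h$ is quadratic, the value $\mu^+=c\,h(x+p)$ is

$$\mu^+=\mu\big[1-\chi+o(1)(1+\chi)\big].\tag{3.4}$$

By (3.3), every trial value satisfies $|\log_2\chi|\ge\delta$. Hence, for some $\kappa_1\in(0,1)$ depending only on $\delta$,

$$|\mu^+|\ge\kappa_1(1+\chi)|\mu|,\qquad\text{and so}\qquad c\|p\|^2\le C|\mu^+|.\tag{3.5}$$

For $\chi\le6$ we have $\|p\|^2=O(|r|)=o(cr^2)$, and

$$\begin{aligned}f(x+p)-f(x)&=g^Tp+O(\|p\|^2)+\frac\mu2p^TGp+\frac c2\Big(a^Tp+\frac12p^TGp\Big)^2\\&=g^Tp+cr^2\Big(\frac{\chi^2}2-\chi+o(1)\Big).\end{aligned}$$

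Since $\alpha A^2/2=cr^2(\chi+o(1))$, the test (2.1) is passed if

$$cr^2\Big(\frac{\chi^2}2-(1-\rho)\chi+o(1)\Big)\le\sqrt\alpha\,|g^Td|.\tag{3.6}$$

For the trial value $\chi\in(\frac12,1]$ the left side is negative. Thus the accepted $\alpha$ is at least $\kappa/c$.

Now suppose also that $|\mu|\le\kappa_2c^{1/3}$, and consider the trial value $\chi\in[3,6)$. Here $\mu a^Td=o(\sqrt A)$, so (c) gives $\sqrt\alpha\,|g^Td|\ge\kappa|r|^{1/2}$. On the other hand, $cr^2\le\kappa_2^{3/2}|r|^{1/2}$. If the constant $\kappa_2$ is small, (3.6) holds. The accepted $\chi$ is then at least $3$, and (3.4) gives $|\mu^+|\ge|\mu|$.

*The number of iterations.* Put $\mu_k=c\,h(x_k)$. For large $c$ we have $|\mu_0|\ge\kappa_2c^{1/3}$. The last paragraph and (3.5) show by induction that

$$|\mu_k|\ge\kappa_1\kappa_2c^{1/3},\qquad k\le N.\tag{3.7}$$

Thus all the preceding estimates apply for $k<N$.

Since $f_k\le f_0$ and $\varphi$ is bounded below, $h(x_k)$ is bounded. By (3.5), the points $x_k$, $k\le N$, lie in a fixed ball, on which $\varphi$ is Lipschitz continuous. So (3.1) holds with $U_k=0$ and $\varphi_k=\varphi(x_k)$. Induction on (3.2) gives

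$$|\mu_k|\le\max\{\theta^k|\mu_0|,\ C_1c^{1/3}\},\qquad k\le N.\tag{3.8}$$

By (3.5) and (3.8),

$$\|x_k-x_0\|\le C|h(x_0)|^{1/2}+Ckc^{-1/3},\qquad k\le N.$$

If $V$ is small enough, this implies $N\ge\kappa c^{1/3}$.

Conversely, (3.8) gives $R_k\le C$ for $C\log c\le k<N$. By (3.7) and $\alpha_k\ge\kappa/c$, each step with $k<N$ satisfies $f_{k+1}\le R_k-\kappa c^{-1/3}$. Hence $R_k$ falls by at least $\kappa c^{-1/3}$ in every $M+1$ such steps. As $R_k\ge\inf\varphi$, we conclude that $N\le Cc^{1/3}$. ∎

In Theorem 3.3 the steps along $d$ still make first-order progress. In (1.2) they reduce the second square only to second order. Let $\omega(c)$ be the number in $(1,2]$ of the form $2^{-i}c$, with $i$ an integer.

**Theorem 3.4.** *Let (2.2) hold, and fix $M\ge0$ and $\delta>0$. Fix $x_0=(w,y)$ with $\|x_0\|<0.01$, $w_2>0$ and $w_1+\frac12(y_1^2-y_2^2)\ne0$. There are $\kappa,C>0$ such that, for all sufficiently large $c$ with*

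$$1+\delta\le\omega(c)\le2-2\rho-\delta,\tag{3.9}$$

*Algorithm 2.1 applied to (1.2) satisfies*

$$C^{-1}e^{-Ck/c}\le\frac{f_k}{f_0}\le Ce^{-4k/c},\qquad 0\le k\le\kappa\,c\log c.\tag{3.10}$$

*For these $k$, the Hessian $H_k$ is indefinite and $f_k\ge\frac12c^{2/3}$.*

*Proof.* The function (1.2) is (2.3) with $b_1=(1,-c^{-1/2})$ and $b_2=(-1,-c^{-1/2})$. Put $\mu=cr_1$, $U=\sqrt c\,r_2$ and $\varphi=\frac12\|y\|^2$. Then

$$f=\varphi+\frac{U^2}2+\frac{\mu^2}{2c},\qquad\pi_1=1-U+\mu,\qquad\pi_2=1-U-\mu.$$

Call a point *regular* if it lies in $\mathcal B$ and satisfies

$$\mu\ne0,\qquad U\ge c^{1/3},\qquad |\pi_1|,|\pi_2|\ge\delta U/2.$$

The point $x_0$ is regular, because $U_0\asymp\sqrt c$ and $|\mu_0|\asymp c$. Below, $o(1)$ tends to zero as $c\to\infty$, uniformly over regular points and $\alpha\in(0,1]$.

*One step.* Consider a regular iterate. By symmetry we may assume $\mu<0$. Then $\pi_1=-A$ with $A=U+|\mu|-1$, and $|\pi_2|\le A$. In Lemma 2.2 we have $\sigma=o(1)$, so

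$$p_1^2=\alpha A(1+o(1)),\qquad p_2^2=o(\alpha A).$$

Put $\chi=c\alpha/2$. From (2.4),

$$\mu^+=\mu+\chi A(1+o(1)),\qquad \alpha U\le U-U^+\le2\alpha A,\qquad \pi_1^+=A\big(\chi(1+o(1))-1\big).\tag{3.11}$$

One of the trial values is $\chi=\omega(c)$. For this value $\alpha=O(1/c)$, and (2.5) becomes

$$f^+-f\le\frac\alpha2g^Ts+\alpha A^2\Big(-\frac12+\frac{\omega(c)}4+o(1)\Big).$$

By the upper bound in (3.9), it passes the test (2.1). The accepted step therefore has $\chi\ge1+\delta$. For this step, (3.11) gives

$$\pi_1^+\ge\frac{3\delta}{4(1+\delta)}\chi A\ge\frac\delta2U,\qquad \mu^+=\pi_1^++U^+-1\ge\kappa\chi A,\tag{3.12}$$

where we used $U^+\ge-2\alpha A=-4\chi A/c$.

Next, (2.4) and (2.6) give $p_1^2-p_2^2\le0.044$, so $\|p\|<\frac14$. Since $p_jy_j\le0$, we have $|y_j^+|\le\max\{|y_j|,|p_j|\}$. Thus the new iterate lies in $\mathcal B$. If $U^+\ge c^{1/3}$, then $\pi_2^+=2-2U^+-\pi_1^+\le-\pi_1^+$, and the new iterate is regular by (3.12).

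*The rate.* Let $K$ be the first index with $U_K<c^{1/3}$. We have shown that $x_k$ is regular for $k<K$. In particular, $H_k$ is indefinite and $f_k\ge\frac12c^{2/3}$.

At each of these steps $c\alpha A^2\ge2\mu^2$. Moreover, each of $|\mu|$, $c(\varphi^+-\varphi)^2$ and $c(U-U^+)$ is at most $C\chi A$. By (3.12), condition (3.1) holds, so Lemma 3.1 applies.

By (2.6) and (3.1), $U_k-U_{k+1}\le C_0$. Hence both $U_{k-M}$ and $c^{1/3}$ are at most $(1+o(1))U_{k+1}$ for $k<K$. Induction on (3.2) now yields

$$|\mu_k|\le\max\{\theta^k|\mu_0|,\ 3C_1U_k\},\qquad k\le K.\tag{3.13}$$

Inserting this into (3.1), and using (3.11) with $\alpha_k\ge2/c$, we find

$$\Big(1-\frac Cc\Big)U_k-C\theta^k\le U_{k+1}\le\Big(1-\frac2c\Big)U_k.$$

Therefore

$$(1-C/c)^kU_0-C\le U_k\le e^{-2k/c}U_0,\qquad k\le K.\tag{3.14}$$

Since $U_0\asymp c^{1/2}$ and $U_K<c^{1/3}$, it follows that $K>\kappa c\log c$.

For $k<K$, (3.13) gives $\frac12U_k^2\le f_k\le CU_k^2+C\theta^{2k}c$. Also $f_0\asymp U_0^2\asymp c$, and the additive constant in (3.14) is at most $U_k$. This proves (3.10). ∎

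**Remark 3.5.** (1) Conditions (3.3) and (3.9) prevent the accepted step from cancelling the negative curvature almost exactly. For $\rho=0.001$, the proportion of values of $\log c$ excluded by (3.9) falls below $0.15\%$ as $\delta\to0$. For example, $\omega(10^4)\approx1.22$ and $\omega(10^6)\approx1.91$.

(2) The proof has a simple interpretation. The Newton step is multiplied by a very small $\alpha$, while the step along $d$ moves $r$ in the direction $b_j$ of the most violated inequality $1+cb_j^Tr\ge0$. This is the relaxation method of Agmon [1] and Motzkin and Schoenberg [12]. It zigzags here because $b_1$ and $b_2$ are almost opposite.

## 4. A Modified Method

Dropping $d_k$ loses the second-order guarantee. In the spirit of [7], we instead try $s_k$ alone first, at the cost of at most one more function value per iteration.

**Algorithm 4.1.** Insert the following step after Step 1 of Algorithm 2.1.

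*Step 1′.* If $A_k>0$ and

$$f(x_k+s_k)\le R_k+\rho\big(g_k^Ts_k-\tfrac12\min\{1,A_k^2\}\big),$$

set $\alpha_k=1$ and $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.

**Theorem 4.2.** *Let $f$ be twice continuously differentiable on $R^n$, with $\{f\le f_0\}$ bounded, and let $0<\rho<1$ and $\varepsilon>0$. At every limit point of Algorithm 4.1 the gradient vanishes and the Hessian is positive semidefinite.*

*Proof.* We adapt the argument of [8, 14], with constants now depending on $f$ and $\varepsilon$. On the level set, $g_k$ and $A_k$ are bounded and the eigenvalues of $\bar D$ lie in $[\varepsilon,C]$. Hence $-g_k^Ts_k\ge\kappa\|g_k\|^2$, $\|s_k\|\le C\|g_k\|$ and $\|d_k\|^2\le CA_k$. Both kinds of step thus satisfy

$$R_k-f_{k+1}\ge\kappa\alpha_k(\|g_k\|^2+A_k^2)\ge\kappa'\|x_{k+1}-x_k\|^4\tag{4.1}$$

for some $\kappa'>0$.

Let $R_k=f_{l(k)}$ decrease to $R$, where $k-M\le l(k)\le k$. If $f_{l(k)-j}\to R$ for some fixed $j$, then (4.1) and uniform continuity give $f_{l(k)-j-1}\to R$. Every index $i$ equals $l(i+M)-j$ with $0\le j\le M$, so $f_k\to R$. By (4.1), $\alpha_k(\|g_k\|^2+A_k^2)\to0$.

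Since $g_k^Td_k\le0$, Taylor's formula gives, uniformly in $k$,

$$f(x_k+\alpha s_k+\sqrt\alpha\,d_k)\le f_k+\alpha\big(g_k^Ts_k-\tfrac12A_k^2\big)+o(\alpha).$$

So $\alpha_k$ is bounded away from zero along any subsequence on which $\|g_k\|^2+A_k^2$ is. It follows that $g_k\to0$ and $A_k\to0$. Finally, $\lambda_{\min}(H_k)\ge-\|L\|^2A_k$. ∎

In the next theorem the vectors $b_j$ may depend on $c$, provided that they have limits $\bar b_j$ as $c\to\infty$. We write $y^k$ and $r^k$ for the values at $x_k$, and $\bar Q$ and $\bar r^0$ for the limits of $Q$ and $r^0$.

**Theorem 4.3.** *Let (2.2) hold, $M\ge1$ and $\|x_0\|<0.01$. Suppose that $\bar b_j^T\bar r^0\ne0$ and $\bar b_j^T\bar Q(y^0)\ne0$ for all $j$. Apply the Newton variant or Algorithm 4.1 to (2.3). For every $\eta\in(0,1)$ and all $c\ge c_0(\eta)$, we have $f_k\le\eta$ for some $k\le C(1+\log(1/\eta))$, with $C$ independent of $c$ and $\eta$. If $\|\bar Q(y^0)\|<\|\bar r^0\|$, then $f_3=O(c^{-2})$.*

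*Proof.* Let $\bar\alpha$ be the largest number in $\{1,\frac12,\dots\}$ with $\bar\alpha^2\|\bar Q(y^0)\|<\|\bar r^0\|$. It suffices to argue along a subsequence of an arbitrary sequence $c\to\infty$. Suppose that, for $k=2i$, we have $y^k\to ty^0$ and $r^k\to\bar r$, where

$$0\le t\le(1-\bar\alpha)^i,\qquad \bar\alpha^2t^2\|\bar Q(y^0)\|<\|\bar r\|,\qquad\bar b_j^T\bar r\ne0\ \text{ for all }j.\tag{4.2}$$

This is true for $i=0$, with $t=1$. All iterates below lie in $\mathcal B$, by (2.6) and $t\le1$.

At $x_k$ we have $|\pi_j|\asymp c$ for all $j$. By (2.4) with $v=0$, the point $x_k+s_k$ has $y=y^k+O(1/c)$ and $r=O(c^{-2})$. Its value is $\frac12t^2\|y^0\|^2+o(1)$, whereas

$$R_k+\rho g_k^Ts_k\ge(\tfrac12-\rho)c\|r^k\|^2-O(1)\to\infty.$$

Both algorithms therefore take $x_{k+1}=x_k+s_k$. If $t=0$, then $f_{k+1}\to0$ and we are done.

Let $t>0$. At $x_{k+1}$ we have $\pi_j=1+O(1/c)$, so $d_{k+1}=0$ and $g_{k+1}^Ts_{k+1}=O(1)$. The trial point with parameter $\alpha$ has

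$$y=(1-\alpha)y^{k+1}+O(1/c),\qquad r\to\alpha^2t^2\bar Q(y^0).$$

Since $M\ge1$, we have $R_{k+1}\ge\frac c2\|r^k\|^2$. By (4.2), $\bar\alpha$ passes the test. Along a subsequence, the accepted value is a constant $\alpha\ge\bar\alpha$. Then (4.2) holds for $i+1$, with $t$ replaced by $(1-\alpha)t$ and $\bar r$ by $\alpha^2t^2\bar Q(y^0)$.

Thus $f_{2i+1}\le\frac12(1-\bar\alpha)^{2i}\|y^0\|^2+o(1)$ as long as the induction continues, which proves the first claim. If $\bar\alpha=1$, then $y^2=O(1/c)$. Hence $y^3=O(1/c)$ and $r^3=O(c^{-2})$, which proves the second. ∎

**Corollary 4.4.** *Let (2.2) hold, and fix $M\ge1$ and a small $\delta>0$. For each function below there are an open set of starting points and a tolerance $\eta>0$, both independent of $c$, for which the number of iterations needed to reach $f\le\eta$ is as follows, as $c\to\infty$ under the stated restriction.*

| Function | Restriction on $c$ | Algorithm 2.1 | Newton variant and Algorithm 4.1 |
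|---|---|---|---|
| $\frac12(y_1^2+y_2^2)+\frac c2(w+y_1^2-\frac12y_2^2)^2$ | $\mathrm{dist}(\log_2c,\mathbb Z)\ge\delta$ | $\Omega(c^{1/3})$ | $O(1)$ |
| (1.2) | (3.9) | $\Omega(c\log c)$ | at most $3$ |

*Proof.* For the first function, take $\bar x$ on the floor with $\|\bar x\|<0.01$, $\bar y_1\bar y_2\ne0$ and $2\bar y_1^2\ne\bar y_2^2$. Assumption 3.2 holds with $S=\mathrm{diag}(2,-1)$, and (3.3) is the stated restriction. Apply Theorems 3.3 and 4.3 to starting points near $\bar x$ and off the floor, with $\tau$ small and $\eta=\frac14\|\bar y\|^2$.

For (1.2), take the starting points of Theorem 3.4 that also satisfy $0<|y_1^2-y_2^2|<2w_2$. They meet all the hypotheses of Theorem 4.3, including the last one. Any $\eta\in(0,1)$ may be used. ∎

## 5. Conclusions

The insensitivity to steepness observed in [14] does not extend to valleys in which negative curvature is repeatedly used. Near a generic saddle-shaped point of a quadric floor, no fixed memory improves the order $c^{1/3}$. On the quartic (1.2), the term $\sqrt\alpha\,d$ turns three iterations into $\Omega(c\log c)$. Testing the modified Newton step first repairs our explicit examples and keeps the second-order guarantee.

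These results are asymptotic in $c$, and the lower bounds require (3.3) or (3.9). We have not determined the behaviour for the excluded values of $c$, or for a memory that grows with $c$. It also remains open whether $c\log c$ is the worst order within the family (2.3).
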